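\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\uparrow{\scriptstyle #1}}
\newcommand{\cond}{\mathrel{\triangleleft}}

\title{Local Max-$k$-Cut with Three Node Features is PLS-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a feature graph, each vertex carries a vector and each edge is weighted by
the inner product of the vectors at its ends. The greedy feature-balancing
algorithm for Max-$k$-Cut puts every vertex, on arrival, in a part to which it
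has least affinity. For non-negative scalar features, every vertex is still in
such a part when the algorithm stops, so the output is a local optimum. We ask
whether a partition with this property can be found efficiently for every fixed
feature rank. Unless all problems in PLS can be solved in polynomial time, the
answer is no: with $k$ part of the input, the problem is PLS-complete already
for non-negative integer features of dimension three. The proof uses large
anchor features to confine the other vertices to the edges of a planar grid.
The small angles between neighbouring features are then used to let signals
cross, and to let light vertices control heavy ones.
\end{abstract}

\section{Introduction}

The \emph{Max-$k$-Cut} problem asks for a partition of the vertices of a
weighted graph into $k$ parts that cuts as much weight as possible. Bhardwaj,
Gogoi and Narayanan~\cite{BGN} study it on \emph{feature graphs}, in which
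vertex $i$ has a vector $f_i\in\R^r$ and $w_{ij}=f_i^\top f_j$ for all
$i\ne j$. Their greedy algorithm takes the vertices in order of non-increasing
norm and adds each to a part whose feature sum has the least inner product with
it.

This rule is enforced only when a vertex arrives, and later arrivals may give
it a reason to move. We call a partition \emph{stable} if the rule holds for
all vertices at once. Stable partitions are the local optima of Max-$k$-Cut
under the move of one vertex, so they always exist. For non-negative scalar
features the greedy algorithm returns one, although the global problem is
NP-hard. It is therefore natural to ask whether a bounded number of features
always makes stability easy to achieve.

Finding a local optimum of Max-Cut is PLS-complete on general
graphs~\cite{SY} and on graphs of maximum degree five~\cite{ET}. The results
closest to our question concern structured weights. Fotakis et
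al.~\cite{NodeMC} prove PLS-completeness for Node-Max-Cut, where the edges of
an arbitrary graph carry products of vertex weights. Manthey, Morawietz, van
Rhijn and Sommer~\cite{MMRS} prove it for Euclidean and squared Euclidean
distances, with the dimension part of the input. None of these results bounds
the feature rank. In particular, missing edges are costly in the feature model,
since non-adjacent vertices need orthogonal features. In rank one the problem
is load balancing on identical machines, where exponentially long improving
sequences are known for moves that involve three jobs~\cite{RSV}.

\subsection{Our Contributions}

We prove that finding a stable partition is PLS-complete for features in
$\Z_+^3$ (Theorem~\ref{main}). To our knowledge, no hardness result was known
for any constant feature rank. In scheduling terms, it is PLS-complete to assign
jobs with three resource demands to identical machines so that no move of one
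job decreases the sum of the squared loads.

In Section~\ref{sec:grid} we show that rank-3 feature graphs can simulate
systems of items that move along the edges of a planar grid and interact
through nearly parallel vectors in $\R^2$. In Section~\ref{sec:red} we reduce
Local Max-Cut to such a system. There are three obstacles: the grid is planar, a
light item cannot directly dictate to a heavy one, and a signal weakens at
every step, so that it cannot be fed back to its source. We deal with them by a
\emph{bridge}, an \emph{amplifier}, and \emph{lazy} circuits, which an
arbitrarily weak signal can run forwards or backwards.

Some ingredients are classical. The anchors use the lifting that underlies
power diagrams~\cite{Aur}. Evaluating a circuit by means of rapidly decreasing
weights goes back to Krentel~\cite{Kre} and Sch\"affer and
Yannakakis~\cite{SY}. Gates whose outputs are permitted, but not forced, to turn
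on are familiar from the constraint logic of Hearn and Demaine~\cite{HD}.

\section{Preliminaries and Notation}

\subsection{Local search}

The class PLS~\cite{JPY} consists of the local search problems in which an
initial solution, the value of a solution, and a better neighbour (if there is
one) can be computed in polynomial time. A PLS-reduction maps instances forward
and solutions back in polynomial time, taking local optima to local optima. In
\emph{Local Max-Cut} we are given a graph with non-negative integer weights
and seek a cut that cannot be improved by moving one vertex. This problem is
PLS-complete~\cite{SY}, which is the only external result our proof uses.

\subsection{Notations and Definitions}

We write $[n]=\{1,\dots,n\}$. A partition $(A_1,\dots,A_k)$ of $[n]$ may have
empty parts, and $s_\ell=\sum_{i\in A_\ell}f_i$ is the feature sum of $A_\ell$.

\begin{definition}[Stable partition]
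The \emph{affinity} of vertex $i$ to $A_\ell$ is
$\sum_{j\in A_\ell\setminus\{i\}}f_i^\top f_j$. A partition is \emph{stable} if
every vertex lies in a part to which it has least affinity.
\end{definition}

Moving a vertex increases the cut by the decrease in its affinity, and
decreases $\sum_\ell\|s_\ell\|^2$ by twice that amount. So the stable
partitions are the local optima of both objectives. The following is the known
fact that longest-first scheduling gives a Nash equilibrium~\cite{FKKMS}.

\begin{observation}\label{rank1}
For features in $\R_+$, the greedy algorithm returns a stable partition.
\end{observation}

\begin{proof}
Let $i\in A_\ell$ and let $j$ be the last vertex added to $A_\ell$. Then
$s_\ell-f_i\le s_\ell-f_j\le s_m$ for all $m\neq\ell$.
\end{proof}

This fails in rank two. For $k=2$ and the features $(5,1)$, $(0,5)$, $(3,3)$,
the algorithm returns $\{1\},\{2,3\}$. Vertex $2$ has affinity $15$ to its own
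part and $5$ to the other.

\section{Grid Systems as Rank-3 Feature Graphs}\label{sec:grid}

We first introduce a model in which each vertex has only two possible
locations and an arbitrary preference between them. For a number $T$ of rows,
put
\[
\delta=\frac1{T+1},\qquad u(\tau)=(\cos\delta\tau,\ \sin\delta\tau),\qquad
\gamma=\cos\frac\delta2,\qquad K=\frac{100}{\delta^2}.
\]
We will use the elementary bounds
\begin{equation}\label{angles}
1-\gamma\ge\frac{10}{K},\qquad
\cos\frac\delta4-\cos\frac{3\delta}4\ge\frac{20}{K}.
\end{equation}

\begin{definition}[Grid system]
A grid system has finitely many \emph{sites} $(\xi,\eta)$, where the column
$\xi$ is a positive integer and the row $\eta$ is in $[T]$. Each site holds one
or two \emph{ports}, and each port $P$ has an \emph{offset} $\phi_P\in\R^2$.
There are finitely many \emph{items}. Item $e$ has a \emph{tail} site, a
\emph{head} site, a \emph{mass} $m_e>0$, a \emph{latitude} $\tau_e$ and a
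\emph{bias} $\beta_e\in\R$, and it is of one of two kinds.
\begin{itemize}
\item \emph{Vertical:} its sites are $(\xi,\eta)$ and $(\xi,\eta+1)$, and
$\tau_e=\eta+\frac12$.
\item \emph{Horizontal:} its sites lie in one row $\eta$, with no site between
them, and $\tau_e\in\{\eta,\eta\pm\frac14\}$.
\end{itemize}
The \emph{load} of $e$ is $g_e=m_eu(\tau_e)$.
\end{definition}

\begin{definition}[Stable placement]
A \emph{placement} puts every item in a port at one of its two sites. The
\emph{cost} of such a port $P$ for $e$ is
\[
g_e^\top\Big(\phi_P+\sum_{e'\ne e\text{ placed in }P}g_{e'}\Big),
\]
plus $\beta_e$ if $P$ is at the head of $e$. The placement is
\emph{$\eps$-stable} if no item can lower its cost by more than $\eps$ by
changing its port.
\end{definition}

A system has \emph{size} $L$ if $T$, the column numbers and the number of items
are at most $L$, the masses lie in $[2^{-L},2^L]$, and the biases and offsets
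are bounded by $2^L$. All real numbers that we use can be computed to any
number of digits in polynomial time.

\begin{theorem}[Realization in rank three]\label{real}
Given a grid system of size $L$ with $k$ ports and $\eps\in(0,1)$, one can
compute in time polynomial in $L$ and $\log(1/\eps)$ a feature in $\Z_+^3$ for
each item and an \emph{anchor} feature in $\Z_+^3$ for each port, with the
following property. In every stable partition into $k$ parts, each part
contains exactly one anchor, and assigning each item to the port of the anchor
in its part gives an $\eps$-stable placement.
\end{theorem}

\begin{proof}
Let $M$ be a large integer. The constants hidden in $O$, $\Omega$ and $\Theta$
below are independent of $M$ and lie between $2^{-\mathrm{poly}(L)}$ and
$2^{\mathrm{poly}(L)}$. For a site $\sigma=(\xi,\eta)$ and a port $P$ at
$\sigma$, define in $\R^2\times\R$
\[
a_\sigma=\big(-M^2u(\eta)+M(\xi^2,0),\ -M^2\xi\big),\qquad
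a_P=a_\sigma+(\phi_P,0).
\]
Distinct sites satisfy $\|a_\sigma-a_{\sigma'}\|=\Theta(M^2)$. Let item $e$
have tail $\sigma_0=(\xi_0,\eta_0)$ and head $\sigma_1=(\xi_1,\eta_1)$, and let
$g_{e,1}$ be the first coordinate of $g_e$. Define
\[
f_e=\Big(g_e,\ \frac{g_{e,1}(\xi_0+\xi_1)}{M}\Big)
+\beta_e\,\frac{a_{\sigma_1}-a_{\sigma_0}}{\|a_{\sigma_1}-a_{\sigma_0}\|^2}.
\]
The second summand is $O(M^{-2})$, and $0<\delta\tau_e<1$. Hence $f_e$ is
positive for large $M$, and $f_e^\top f_{e'}=g_e^\top g_{e'}+O(M^{-2})$. For a
port $P$ at $\sigma=(\xi,\eta)$,
\begin{align*}
f_e^\top(a_P-a_{\sigma_0})
={}&M^2m_e\big[\cos\delta(\tau_e-\eta_0)-\cos\delta(\tau_e-\eta)\big]\\
&+Mg_{e,1}(\xi-\xi_0)(\xi-\xi_1)+O(1).
\end{align*}
The bracket vanishes if $\eta\in\{\eta_0,\eta_1\}$ and is $\Omega(1)$
otherwise. Among the sites in the rows $\eta_0,\eta_1$, the product
$(\xi-\xi_0)(\xi-\xi_1)$ vanishes at $\sigma_0$ and $\sigma_1$ and is at least
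$1$ elsewhere. So the whole expression is $\Omega(M)$ unless
$\sigma\in\{\sigma_0,\sigma_1\}$. Up to $O(M^{-2})$, it equals
$g_e^\top\phi_P$ at $\sigma_0$ and $g_e^\top\phi_P+\beta_e$ at $\sigma_1$.

Round all coordinates to multiples of $M^{-3}$. This changes the inner products
above by $O(1/M)$. Then add $(M^3,M^3,M^3)$ to every $a_P$, which makes the
anchors positive and does not change any difference $f_e^\top(a_P-a_{P'})$.

Consider a stable partition. If two anchors share a part, then some part has no
anchor, and either of them can lower its affinity from $\Omega(M^6)$ to
$O(M^3)$. So each part has one anchor. By the estimates above, every item is
with an anchor at one of its own sites, and its affinities to the parts at
these sites differ as its costs do, up to $O(1/M)$. It suffices to take
$M=2^{\mathrm{poly}(L)}\lceil1/\eps\rceil$ and multiply all features by $M^3$.
\end{proof}

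Two ports at the same site allow a vertical and a horizontal line of items to
cross without interacting.

\begin{definition}[Bridge]
A \emph{bridge} is a site, in row $\eta$ say, with two ports $C$ and $V$ and
four incident items. Two are vertical items $i,j$ of a common mass $m$ and
latitudes $\eta-\frac12$, $\eta+\frac12$. The other two are horizontal, with
latitude $\eta$ and masses at most $m/K$. The offsets are $\phi_V=0$ and
$\phi_C=m\,u(\eta)-g_i-g_j$.
\end{definition}

\begin{lemma}\label{bridge}
Let $\eps\le m_{\min}^2/K$, where $m_{\min}$ is the least mass in the system.
In an $\eps$-stable placement, neither $i$ nor $j$ is in $V$. If $C$ contains
$i$ or $j$, then it contains no horizontal item.
\end{lemma}

\begin{proof}
Biases play no role in comparing $C$ with $V$. By~\eqref{angles}, the cost of
$C$ for $i$ is at most
\[
g_i^\top(\phi_C+g_j)+2m^2/K=-m^2(1-\gamma)+2m^2/K\le-8m^2/K,
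\]
while the cost of $V$ is non-negative. The same holds for $j$. If $C$ contains
$i$ or $j$, its cost for a horizontal item of mass $m'$ is at least
$m'm(1-\gamma)\ge10m'm/K$, while the cost of $V$ is at most $m'm/K$.
\end{proof}

\section{Local Max-Cut as a Grid System}\label{sec:red}

This section proves our main result.

\begin{theorem}\label{main}
Given $k$ and $f_1,\dots,f_n\in\Z_+^3$, it is PLS-complete to find a stable
partition into $k$ parts.
\end{theorem}

We begin with a Boolean description of the local optima of Max-Cut. Fix an
instance with $\nu$ vertices. Let $v(x)$ be the value of the cut
$x\in\{0,1\}^\nu$, with binary digits $v_1(x),\dots,v_B(x)$, the most
significant first. Let $N(x)$ be the first improving neighbour of $x$, or $x$
itself if there is none.

For each $i\in[B]$ we use a \emph{register} $x^i\in\{0,1\}^\nu$, a bit $z_i$,
and a vector $\tilde x^i\in\{0,1\}^\nu$. The intended relations are
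\begin{equation}\label{eqs}
z_i=v_i(x^i)\wedge\bigwedge_{j<i}\big(\neg z_j\vee v_j(x^i)\big),\qquad
\tilde x^i_t=z_i\wedge x^i_t\quad(t\in[\nu]).
\end{equation}
Let $x^*=\tilde x^i$ for the largest $i$ with $z_i=1$, and $x^*=0$ if there is
no such $i$. Define the \emph{target} $y$ and the \emph{mode} $\mu$ by
\begin{equation}\label{mode}
y=N(x^*),\qquad \mu=\bigwedge_{i\in[B]}\big(z_i\vee[x^i=y]\big).
\end{equation}

\begin{observation}\label{logic}
If \eqref{eqs} holds and $\mu=1$, then $x^*$ is a locally optimal cut.
\end{observation}

\begin{proof}
Read $z=z_1\cdots z_B$ as a binary number. Applying~\eqref{eqs} to the largest
$i$ with $z_i=1$ shows that $v_j(x^*)=1$ whenever $z_j=1$, so $v(x^*)\ge z$.
If $x^*$ is not locally optimal, then $v(y)>z$. At the first digit $i$ where
these numbers differ, $v_i(y)=1$ and $z_i=0$. Since $\mu=1$ we have $x^i=y$,
and then~\eqref{eqs} gives $z_i=1$, a contradiction.
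\end{proof}

The signals $y$ and $\mu$ will be far weaker than the circuits
for~\eqref{eqs}, so $y$ cannot overwrite a register that these circuits are
using. The purpose of the mode is to release it. When $\mu=0$, every part of
these circuits that does not support a true $z_i$ is switched off, and when
$\mu=1$ they are evaluated in full.

\subsection{Gates}

Except at bridges, every site has one port, with offset $0$. At a bridge, the
vertical items are meant to use $C$ and the horizontal items $V$. Each item
thus has a tail port and a head port, and we draw it as an arrow from the first
to the second. It is \emph{on} at its head and \emph{off} at its tail. Items
that have a port in common are \emph{neighbours}. Horizontal items in row
$\eta$ have latitude $\eta$ unless stated otherwise.

Each item $e$ is given a \emph{condition} $\varphi$, written $e\cond\varphi$.
This is a formula in one or two neighbours, called the \emph{inputs} of $e$,
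and $e$ is their \emph{successor}. A \emph{wire} is a directed path of items in
which the condition of each item is that the previous one is on. We use the
following three gates and a crossing, each lying in one row. Their vertical
arrows are the last items of incoming wires and the first items of outgoing
wires. The integers $\pi$, listed for the ports from left to right, are used in
Section~\ref{sec:layout}.

\medskip\noindent\emph{Copy gate.}
\[
\begin{array}{ccccccc}
\up{o_1}&&&&\up{o_2}&&\\
P_1&\xleftarrow{\ b\ }&P_2&\xleftarrow{\ c\ }&P_3&\xleftarrow{\ d\ }&P_4\\
&&\up{p}&&&&\up{q}
\end{array}
\qquad
\begin{array}{l}
b\cond p,\quad o_1\cond b,\quad c\cond b,\\
d\cond c\wedge q,\quad o_2\cond d,\\
\pi=(0,1,2,3).
\end{array}
\]
Without $q$ it duplicates a signal, and without $o_1$ it is an AND gate.

\medskip\noindent\emph{OR gate.}
\[
\begin{array}{ccccc}
&&\up{o}&&\\
P_1&\xrightarrow{\ b\ }&P_2&\xleftarrow{\ b'\ }&P_3\\
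\up{p}&&&&\up{q}
\end{array}
\qquad
\begin{array}{l}
b\cond p,\quad b'\cond q,\quad o\cond b\vee b',\\
\pi=(1,0,1).
\end{array}
\]

\noindent\emph{Switch.}
\[
\begin{array}{ccccccc}
\up{\rho}&&\up{o_1}&&\up{o_2}&&\\
P_1&\xrightarrow{\ s\ }&P_2&\xleftarrow{\ c\ }&P_3&\xleftarrow{\ d\ }&P_4\\
\up{p}&&&&&&
\end{array}
\qquad
\begin{array}{l}
s\cond p,\quad o_1\cond s,\quad c\cond\neg s,\\
d\cond c,\quad o_2\cond d,\quad\rho\cond\neg s,\\
\pi=(0,0,1,2).
\end{array}
\]
The \emph{switch item} $s$ stores a variable, and $o_1,o_2$ supply its two
literals.

\medskip\noindent\emph{Crossing.} One wire passes straight up through the port
$C$ of a bridge. The other enters a port $P_1$ from below, follows
$P_1\to V\to P_3$ from left to right or from right to left, and leaves $P_3$
upwards. Here $\pi(P_1)=1$, $\pi(V)=0$ and $\pi(P_3)=-1$.

\medskip
Each of the variables $x^i_t$, $z_i$, $\tilde x^i_t$ is stored in a switch. The
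switches for the $x^i_t$ are the \emph{register switches}, and only they have
the \emph{probe} $\rho$. The wire that starts at a probe feeds a further
switch, which stores $\neg x^i_t$.

We build a separate circuit for each right-hand side in~\eqref{eqs}, for $y$,
and for $\mu$. The circuits take their literals from the outputs $o_1,o_2$ of
switches, through copy gates. The circuit for $\mu$ reads the registers only
through the switches fed by probes. The circuits for~\eqref{eqs} feed the
switches of $z_i$ and $\tilde x^i_t$. A \emph{target wire} carries $y_t$ to the
switch of each $x^i_t$, and the \emph{mode wire} carries $\mu$.

Each circuit is obtained from a NAND circuit of polynomial size by computing
both literals of every gate, using
$\neg(a\wedge a')=\neg a\vee(a\wedge\neg a')$. Unused outputs are omitted. Given
the states of the switch items, evaluating the conditions assigns a
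\emph{value} to every other item. By construction,
\begin{equation}\label{excl}
\text{the items $b,b'$ of an OR gate never both have value $1$.}
\end{equation}

An item is \emph{lazy} if it is the item $o_1$ or $c$ of a register switch, or
is reached from one through successors without meeting a switch item. The
switch items of register switches are \emph{register items}. All remaining
items, including those added below, are \emph{eager}.

Without the target wires the network is acyclic. Order its gates
topologically, with the register switches first and the gates that depend on a
probe last. We form a list in two parts. Part~I consists of the gates that do
not depend on a probe, followed by the target wires. Part~II consists of the
other gates, followed by the mode wire. Every other wire is listed immediately
before the gate it enters, in the same part.

\subsection{Layout and controllers}\label{sec:layout}

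From bottom to top, the rows follow the pattern
\[
\text{bus, drive, gate, drive, bus, drive, gate, drive, }\dots,\text{ bus},
\]
with some extra rows above and below. Horizontal items may have any length, so
new columns can be inserted wherever they are needed.

Put the register switches side by side in the lowest gate row. Add the other
gates in order, each in a new gate row, after making its incoming wires
adjacent by crossings, each also in a new gate row. At every crossing, the wire
that is earlier in the list goes straight up. Elsewhere wires run upwards, with
a port in every row. Continue the mode wire and the target wires to the top.
Use further crossings to put the mode wire leftmost and the target wires in the
order of their switches.

An \emph{amplifier} is a horizontal stretch of wire
$h_0,\ell_0,h_1,\ell_1,\dots,h_R$ in a drive row, followed by one more item,
its \emph{terminal}. Its length is fixed in Section~\ref{sec:mass} and does not
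affect $T$. Lead the target wires around the right side of the layout in nested
loops. Each re-enters from below, passes up through the lowest bus row, and
ends in an amplifier whose terminal is the item $p$ of its switch.

Lead the mode wire down the left side and let it branch into every bus row. (At
a branching, one item enters a port and is the input of both items that leave
it.) Each branch, called a \emph{bus}, runs to the right and stops before the
loops. Every site at which it meets a vertical wire is a bridge.

A \emph{controller} is an item whose head is a prescribed port and which is on
in exactly one of the two modes. It is the terminal of its own branch of a bus.
This branch enters an adjacent drive row by one vertical item, and then runs
through an amplifier in new columns next to the column of the prescribed port.
If the controller is to be on when $\mu=0$, the branch enters the drive row at
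an \emph{inverter}. Here its vertical item $p$ enters a port, an item
$b\cond p$ leaves that port on one side for a dead end, and the branch
continues on the other side with an item $c\cond\neg b$.

We attach the following controllers, where $\omega>0$ is fixed below.
\begin{enumerate}
\item[(a)] Every port at which a wire passes straight through a drive row
$\eta$ gets two horizontal controllers of mass $\omega$, one from each side.
One has latitude $\eta+\frac14$ and is on when $\mu=1$. The other has latitude
$\eta-\frac14$ and is on when $\mu=0$.
\item[(b)] Every port $P$ of a gate or crossing with $\pi(P)\ne0$ gets a
vertical controller of mass $|\pi(P)|\,\omega/K$. It is on when $\mu=1$ if
$\pi(P)>0$, and when $\mu=0$ otherwise. Each such port has its upper or its
lower side free for this purpose.
\end{enumerate}
No site meets more than four items, so every item has at most six neighbours.

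\subsection{Masses and biases}\label{sec:mass}

Expand the list into a list of items in order of dependence. Include the
branches of the mode wire, but of each amplifier and its terminal include only
$h_0$ and $\ell_0$. Form the following disjoint pairs.
\begin{itemize}
\item \emph{Equal pairs:} the vertical items of a bridge, and $b,b'$ in an OR
gate.
\item \emph{Unequal pairs:} $(p,b)$ in a copy gate or inverter, and $(c,d)$ in
a copy gate or switch.
\end{itemize}
Merge each pair into one entry, at the position of its later member. No item
now precedes one of its inputs, apart from the register items.

The items in entry $t$ of Part~I get mass $K^{-2t}$, except that the first
member of an unequal pair gets $K^{-2t-1}$. Next complete the amplifiers of
Part~I. In row $\eta$, the items $h_t$ and $\ell_t$ both have latitude
$\eta+(-1)^t/4$, and
\[
m_{h_{t+1}}=\gamma^{-1/2}m_{h_t},\qquad m_{\ell_{t+1}}=\tfrac12m_{\ell_t}.
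\]
We stop at the first $R$ with $m_{h_R}\ge K$. The terminals of these amplifiers
all get $1/K$ times the least mass assigned so far.

Treat Part~II in the same way, with the masses of its entries multiplied by the
mass of these terminals. Its own terminals are the controllers, and we take
$\omega$ to be $1/K$ times the least mass of any other item. At every bridge the
vertical items are listed before the horizontal ones, so the masses are as a
bridge requires. Put $\eps=m_{\min}^2/K$.

By~\eqref{angles}, an amplifier has length $O(K\log(K/m_{h_0}))$. There are
only two rounds of amplifiers, so the number of items and $\log(1/\eps)$ are
polynomial in the size of the Max-Cut instance.

The \emph{coupling} of neighbours $e,e'$ is $g_e^\top g_{e'}$. It lies between
$\frac12m_em_{e'}$ and $m_em_{e'}$. Let $w_e$ be the least coupling of $e$ with
an input, and let $\bar w_e$ be the sum of its couplings with all its other
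neighbours.

\begin{lemma}\label{sep}
If $e$ is not a register item, then $w_e-\bar w_e>2\eps$. If in addition $e$ is
not one of the items $h_t,\ell_t$, then $\bar w_e\le w_e/8$.
\end{lemma}

\begin{proof}
For $e=\ell_t$ we have $\bar w_e/w_e=\gamma^{1/2}\le1-5/K$. For $e=h_t$ with
$0<t<R$ we have $\bar w_e/w_e=1/(2\gamma)<0.6$.

For any other $e$, we claim that each neighbour that is not an input is at
least $K$ times lighter than each input. If $e$ is a terminal, its input has
mass at least $K$ and its other neighbours have mass at most $1$. If the
neighbour is a terminal, the claim follows from the choice of its mass. In the
remaining cases, inspection of the gates shows that the neighbour lies in a
later entry than every input, with two exceptions. These are $p$ as a neighbour
of $c$ in a copy gate or inverter, and $c$ as a neighbour of $o_2$. In both,
the neighbour and the input form an unequal pair. This proves the claim, and
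hence $\bar w_e\le12w_e/K\le w_e/8$.

In all cases $w_e-\bar w_e\ge5w_e/K\ge\frac52m_{\min}^2/K>2\eps$.
\end{proof}

When all items use their intended ports, let $\Delta_e$ be the cost for $e$ of
its head minus the cost of its tail. In an $\eps$-stable placement, $e$ is on
if $\Delta_e<-\eps$ and off if $\Delta_e>\eps$. The quantity $\Delta_e$ is an
affine function of the states of the neighbours of $e$. Its coefficients are
the couplings, up to sign, and its constant term can be set freely by the bias.
The arrows were chosen so that making a literal in the condition of $e$ true
either adds a load to the tail of $e$ or removes one from its head. It
therefore lowers $\Delta_e$ by the corresponding coupling. We now choose the
biases.

\medskip\noindent\emph{Eager items.} Require $\Delta_e=-w_e/2$ when the
condition holds (with one true input, for a disjunction) and each other
neighbour is counted as half on. Then in every state
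\begin{equation}\label{eager}
\Delta_e\le-\tfrac12(w_e-\bar w_e)\ \text{ if the condition holds},\qquad
\Delta_e\ge\tfrac12(w_e-\bar w_e)\ \text{ otherwise}.
\end{equation}

\noindent\emph{Register items.} Require $\Delta_s=-w_s/2$ when $p$ is on and
$o_1,c,\rho$ are off. The probe belongs to Part~II, so its coupling with $s$ is
at most $m_sm_p/K\le2w_s/K$, and $s$ has no further neighbours. Hence in an
$\eps$-stable placement
\begin{equation}\label{reg}
\text{if $o_1$ and $c$ are off, then $s$ has the same state as $p$.}
\end{equation}

\noindent\emph{Lazy items.} Call a state \emph{consistent} if every item that
is on, other than a register item, satisfies its condition. In a consistent
state, an item that is on and is not a switch item has value $1$. Call a lazy
item \emph{free} if its condition holds and its successors are off.

In a consistent state, the loads that the neighbours of a free item place on
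its two ports are determined, apart from the controllers. Indeed, the inputs
and successors are determined, except that either input of an OR gate may be
the one that is on. These have the same load, and by~\eqref{excl} they are not
both on. The other neighbours are as follows.
\begin{itemize}
\item Three items at a port may form a chain of successors, namely $p,b,c$ or
$c,d,o_2$. If the first is free, the third is off. If the third is free, the
first is on.
\item If one of $b,b'$ in an OR gate is free, the other is off
by~\eqref{excl}.
\item If one of $o_1,c$ in a switch is free, the other is off, as their
conditions are opposite.
\end{itemize}
We may therefore require $\Delta_e=0$ whenever $e$ is free in a consistent
state and the controllers are counted as half on. Then in every state
\begin{equation}\label{lazy}
\Delta_e\ge w_e-\bar w_e\quad\text{if the condition of $e$ fails.}
\end{equation}

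\begin{lemma}\label{drive}
Let $e$ be a free lazy item in a consistent state, with the controllers in the
positions prescribed for $\mu$. Then $\Delta_e<-\eps$ if $\mu=1$, and
$\Delta_e>\eps$ if $\mu=0$.
\end{lemma}

\begin{proof}
The two values of $\Delta_e$ have mean $0$, so it suffices to show that
changing $\mu$ from $0$ to $1$ lowers $\Delta_e$ by more than $2\eps$.

If $e$ is horizontal, then $\pi$ drops by $1$ from its tail to its head. The
controllers in~(b) lower $\Delta_e$ by $\gamma m_e\omega/K$.

If $e$ is vertical, it points upwards and exactly one of its ports lies in a
drive row, say $\eta$. The controllers in~(a) change the load of this port by
$\omega\big(u(\eta+\frac14)-u(\eta-\frac14)\big)$. This port is the head of $e$
if $\tau_e=\eta-\frac12$, and the tail if $\tau_e=\eta+\frac12$. In both cases
$\Delta_e$ falls by
\[
m_e\omega\Big(\cos\frac\delta4-\cos\frac{3\delta}4\Big)\ge\frac{20m_e\omega}K .
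\]
The other port of $e$ changes $\Delta_e$ by at most $3m_e\omega/K$.

So the decrease is always at least $\gamma m_e\omega/K\ge m_{\min}^2/2>2\eps$.
\end{proof}

\subsection{Stable placements}

\begin{proposition}\label{correct}
In every $\eps$-stable placement, the variables stored in the switches
satisfy~\eqref{eqs} and $\mu=1$.
\end{proposition}

\begin{proof}
We first show that all items use their intended ports. Consider a bridge whose
vertical items $i,j$ have mass $m$, where $j\cond i$. By Lemma~\ref{bridge},
neither is in $V$. Suppose that neither is in $C$. Then $j$ is on and $i$ is
off. By Lemma~\ref{sep} and \eqref{eager} or \eqref{lazy}, moving $j$ to $C$
would lower its cost by more than $m^2/5$ if $C$ were empty. Horizontal items
in $C$ reduce this gain by at most $2m^2/K$, so it still exceeds $\eps$. Thus
$C$ contains $i$ or $j$, and by Lemma~\ref{bridge} it contains no horizontal
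item.

By \eqref{eager}, \eqref{lazy} and Lemma~\ref{sep}, the state is consistent,
and every eager item is on exactly when its condition holds. An eager item has
no lazy input unless it is a switch item. Hence all eager items other than
switch items are in the state given by their value, and the switches fed by
probes store the $\neg x^i_t$ correctly. It follows that the target wires carry
$y$ and the controllers are in the positions prescribed for $\mu$, with $y$ and
$\mu$ as in~\eqref{mode}.

Suppose that $\mu=0$. Then $z_i=0$ and $x^i_t\ne y_t$ for some $i$ and $t$.
By~\eqref{reg}, one of the lazy items $o_1,c$ of the switch of $x^i_t$ is on.
By Lemma~\ref{drive}, a lazy item that is on cannot be free, so it has a
successor that is on. Following such successors, we reach a switch item that is
on. The only switch items that can be reached in this way are those of $z_i$
and $\tilde x^i_t$. But $z_i=0$, and consistency gives
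$\tilde x^i_t\le z_i\wedge x^i_t=0$. This contradiction shows that $\mu=1$.

Finally, suppose that a lazy item $e$ is off although its condition holds. By
consistency its successors are off. (If $e$ is the item $b$ or $b'$ of an OR
gate, we also use~\eqref{excl}.) So $e$ is free, and Lemma~\ref{drive} gives
$\Delta_e<-\eps$, a contradiction. Hence every item other than a register item
is on exactly when its condition holds. All circuits are evaluated correctly,
and \eqref{eqs} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The problem is in PLS, since a partition has $n(k-1)$ neighbours and cut values
are easy to compute. Given an instance of Local Max-Cut, construct the grid
system above. It has polynomial size, so Theorem~\ref{real} converts it in
polynomial time into $k$ and features in $\Z_+^3$. A stable partition gives an
$\eps$-stable placement, from which we read off $x^*$. By
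Proposition~\ref{correct} and Observation~\ref{logic}, this is a locally
optimal cut. Partitions that are not stable are mapped to an arbitrary cut.
\end{proof}

\begin{remark}
The features have polynomially many bits but are exponentially large. Hard
instances need large features, because for integer features in $\Z_+^r$ local
search stops after at most $\sum_{i<j}f_i^\top f_j$ moves.
\end{remark}

\section{Concluding Remarks}

For non-negative features, one greedy pass finds a stable partition in rank
one, while in rank three the problem is as hard as any in PLS. Rank two is the
only rank left undecided, and we have not settled it. Our realization needs two
coordinates for the loads and the rows, and a third for the columns, so
hardness in rank two would require a different way of confining the vertices.

The reduction uses one part for every port, and so it does not apply to a fixed
number of parts. It also relies on affinities that differ by exponentially
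small relative amounts. It would be interesting to know the complexity, in
fixed rank, of finding a partition in which no vertex can lower its affinity by
more than a prescribed factor.

\end{document}
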